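# How Many Index Constraints Can Barrier Smoothing Tolerate in Semi-Infinite Programming?

Claude

*Autonomous unpublished manuscript*

**Abstract** The smoothing method of Stein and Still and its feasible variant by Stein and Winterfeld evaluate a semi-infinite constraint on the lower-level central path. We ask how complicated the index set may be if these methods are to preserve convexity and to have only stationary limits. We consider constraints that are affine in the index, and a fixed compact index set in $\mathbb R^m$ with a Slater point, described by linear or convex quadratic inequalities. If $3m$ of these inequalities are irredundant and not repeated, then both properties fail for an open set of *linear* problems: strict local minimizers of the smoothed problems converge to a point that is not a Fritz John point. In the plane this threshold is exact, since the regular pentagon has both properties. In general, $\lfloor 5m/2\rfloor$ facets are possible. Repeating inequalities helps, but only at an exponential price. For $m\ge2$ and $s\ge 2m$, the largest number of facets of a polytope that has both properties under some description by at most $s$ linear inequalities is $\Theta(m\log(s/m))$.

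**Keywords** Semi-infinite programming · Logarithmic barrier · Spurious local minimizer · Analytic center · Number of facets

## 1 Introduction

This article concerns problems of the form

$$\text{(SIP)}\qquad \min\ f(x)\quad\text{s.t.}\quad g_i(x,y)\le0\ \text{ for all } y\in Y,\ i\in I,$$

with a finite set $I$ and

$$Y=\{y\in\mathbb R^m\mid v_l(y)\le 0,\ l\in L\},\qquad L=\{1,\dots,q\}.$$

We work under two standing assumptions.

**Assumption 1** The constraints have the form $g_i(x,y)=c_i(x)^Ty+b_i(x)$, and $f,c_i,b_i$ are twice continuously differentiable.

**Assumption 2** Each $v_l$ is a convex polynomial of degree at most two. The set $Y$ is bounded and has a Slater point.

This setting covers robust optimization with affine uncertainty. After a change of the index variable, it also covers the generalized semi-infinite problem of fitting an affine image of $Y$ into a polyhedral container.

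A barrier depends on the description of $Y$, and not only on the set. We therefore allow the inequality $v_l\le0$ to be listed $w_l\in\mathbb N$ times, counting positive multiples as copies. We call $w_l$ its *multiplicity*, and we let $s=\sum_l w_l$ be the total number of inequalities. A constraint is *irredundant* if deleting all its copies enlarges $Y$. For a linearly described polytope, the irredundant constraints correspond to the facets.

Stein and Still [1] replace the lower-level maximizer by the log-barrier maximizer with parameter $\tau^2$. This gives outer approximations $M_\tau$ of the feasible set. Stein and Winterfeld [2] add $s\tau^2$ to each constraint and obtain inner approximations $M_\tau^{\rm feas}$. In their analysis, the number of index constraints enters only through this shift, which vanishes in the limit. We ask whether that number also has an effect that does not vanish.

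**Definition 1.1** A description of $Y$ is *safe* if both methods have the following properties for every problem SIP with this index set.

(a) If all functions $g_i(\cdot,y)$, $y\in Y$, are convex, then the approximating feasible set is convex for every $\tau>0$.

(b) As $\tau\searrow0$, every accumulation point of Fritz John points of the smoothed problems is a Fritz John point of SIP.

We show that a safe description has at most $3m-1$ irredundant constraints of any given multiplicity, whatever their shape and position. Beyond this number, (a) and (b) both fail for an open set of linear problems. For example, this happens for every polygon with at least six edges and every three-dimensional polytope with at least nine facets, when each facet is listed once. The bound is attained for $m=1,2$. For $m\ge3$ we construct safe polytopes with $\lfloor5m/2\rfloor$ facets, and we do not close the remaining gap. When repeated and redundant inequalities are allowed, we determine the largest number of facets up to an absolute constant.

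Convergence to Fritz John points is proved in [1, 3] under additional assumptions, and [2] carries this over to the feasible method. Stein [4] shows that limits of Karush-Kuhn-Tucker points may be merely Fritz John points. In our examples the lower-level solution at the limit is not unique, and even the Fritz John condition is lost.

For bilevel problems with linear lower level, Jiang, Li, Hong and Zhang [5] prove convergence of barrier-smoothed derivatives at points with a unique lower-level solution, under a constraint qualification. Hong and Grigas [6] bound the smoothing bias over a fixed polytope for strongly convex lower-level objectives. We know of no earlier result that limits the number of index constraints.

Three of our tools have known origins. The Hessian formula in Lemma 2.1 is an affine form of the negative curvature of hyperbolic barriers [7, 8]. Counting constraints through lower bounds on their leverage scores is familiar from Vaidya's cutting plane method [9]. Section 4 uses the determinantal formula for weighted least squares [10].

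Section 2 recalls the smoothed problems and collects elementary tools. Section 3 proves the upper bounds, and Section 4 shows that the threshold $3m$ is exact in the plane. Section 5 treats repeated constraints, and Section 6 lists open questions.

## 2 The Smoothed Problems

We write $A[\xi]=\xi^TA\xi$ and put

$$\sigma_l=-v_l,\qquad V_l=\nabla^2v_l,\qquad F=-\sum_{l\in L}w_l\log\sigma_l,\qquad H=\nabla^2F .$$

Since $Y$ is bounded, $H$ is positive definite, and $\nabla F$ is a diffeomorphism from $\operatorname{int}Y$ onto $\mathbb R^m$. Denote its inverse by $y(c)$, so that $y(0)$ is the analytic center. Define

$$h(c)=c^Ty(c),\qquad \Pi(y)=y+H(y)^{-1}\nabla F(y).$$

The regularization bound [2, Lemma 3.1] reads

$$h(c)\le\max_{y\in Y}c^Ty\le h(c)+s.\tag{1}$$

For $\tau>0$, the equality constraints in the smoothed problems of [1, 2] are uniquely solved by $y^i=y(c_i(x)/\tau^2)$ and the corresponding multipliers. Their Jacobian with respect to these variables is nonsingular. Eliminating the variables therefore preserves local minimizers and Fritz John points, and it leaves

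$$(\mathrm P_\tau^\omega)\qquad\min\ f(x)\quad\text{s.t.}\quad \tau^2h\big(c_i(x)/\tau^2\big)+b_i(x)+\omega s\tau^2\le0,\quad i\in I.$$

The feasible set is $M_\tau$ for $\omega=0$ and $M_\tau^{\rm feas}$ for $\omega=1$.

A feasible point $x$ of SIP is a Fritz John point if there are $y^i\in Y$ and multipliers $\kappa,\lambda_i\ge0$, not all zero, with

$$\kappa\nabla f(x)+\sum_{i\in I}\lambda_i\nabla_xg_i(x,y^i)=0,\qquad\lambda_ig_i(x,y^i)=0,\quad i\in I.$$

One index per constraint suffices because $g_i$ is affine in $y$.

**Lemma 2.1** *Let $c=\nabla F(y)$. Then $\nabla h(c)=\Pi(y)$. If $\Pi(y)\in Y$, then $\nabla^2h(c)$ is positive semidefinite. If, moreover, at most one $l\in L$ is active at $\Pi(y)$, then $\nabla^2h(c)$ is positive definite.*

*Proof* The first claim follows from $Dy(c)=H^{-1}$. With $d=H^{-1}\nabla F$, another differentiation gives

$$\nabla^2h(c)[H\xi]=2H[\xi]-D^3F[d,\xi,\xi].$$

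Put $\alpha_l=\nabla v_l^Td/\sigma_l$, $\beta_l=\nabla v_l^T\xi/\sigma_l$ and $\bar V_l=V_l/\sigma_l$, all evaluated at $y$. Constraint $l$ contributes $w_l$ times

$$2(1-\alpha_l)\beta_l^2-2\beta_l\,d^T\bar V_l\xi+(2-\alpha_l)\bar V_l[\xi].$$

Since $\pi_l:=\sigma_l(\Pi(y))/\sigma_l(y)=1-\alpha_l-\frac12\bar V_l[d]$, we obtain

$$\nabla^2h(c)[H\xi]=\sum_lw_l\Big(\pi_l\big(2\beta_l^2+\bar V_l[\xi]\big)+\bar V_l[\xi-\beta_ld]+\tfrac12\bar V_l[d]\,\bar V_l[\xi]\Big).\tag{2}$$

If $\Pi(y)\in Y$, all terms are nonnegative.

Suppose that they all vanish. The last two terms give $V_l\xi=0$ for every $l$, and the first gives $\beta_l=0$ whenever $\pi_l>0$. If at most one $\pi_l$ is zero, then $\xi$ or $-\xi$ is a recession direction of $Y$. Hence $\xi=0$. □

**Lemma 2.2** *If $\Pi(\operatorname{int}Y)\subset Y$, then the description is safe.*

*Proof* By Lemma 2.1, $h$ is convex with gradients in $Y$. Writing $h$ as the supremum of its tangent planes shows that the $i$th constraint function of $\mathrm P_\tau^\omega$ is a supremum of functions $g_i(\cdot,p)+\text{const}$ with $p\in Y$. This proves (a).

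The gradient of that constraint function is $\nabla_xg_i(x,p^i)$, where $p^i=\Pi(y^i)\in Y$. As $\nabla F^TH^{-1}\nabla F\ge0$, (1) gives

$$g_i(x,y^i)\le g_i(x,p^i)\le\max_{y\in Y}g_i(x,y)\le g_i(x,y^i)+s\tau^2 .$$

Normalize the Fritz John multipliers of $\mathrm P^\omega_\tau$ and pass to a subsequence along which $x$, the multipliers and the $p^i$ converge. This proves (b). □

**Definition 2.1** A *trap* is a point $p\notin Y$ such that $p=\nabla h(\bar c)$ for some $\bar c$ at which $\nabla^2h(\bar c)$ is positive definite.

By the inverse function theorem, the traps form an open set.

**Lemma 2.3** *Let $p=\nabla h(\bar c)$ be a trap, and consider the linear problem*

$$\mathrm{LSIP}(p)\qquad\min_{x,t}\ t-p^Tx\quad\text{s.t.}\quad x^Ty-t\le0\ \text{ for all }y\in Y.$$

*For all $\tau>0$ and $\omega\in\{0,1\}$, the feasible set of $\mathrm P_\tau^\omega$ is nonconvex, and $\tau^2(\bar c,\,h(\bar c)+\omega s)$ is a strict local minimizer. These points converge to the origin, which is not a Fritz John point of $\mathrm{LSIP}(p)$.*

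*Proof* Substituting $x=\tau^2c$ and eliminating $t$ leaves the minimization of $h(c)-p^Tc$, for which $\bar c$ is a nondegenerate local minimizer. By (1) and $p\notin Y$, this function is unbounded below. Hence $h$ is not convex, and the feasible set, a scaled and shifted epigraph of $h$, is not convex either. The Fritz John condition at the origin reads $\kappa(-p,1)+\lambda(y,-1)=0$ with $y\in Y$, which would force $p\in Y$. □

To make $\mathrm{LSIP}(p)$ solvable, one may add the bounds $\|(x,t)\|_\infty\le1$. They are inactive at the above minimizers for small $\tau$. The limit then has objective value zero, while the optimal value is negative.

Any linear problem in $m+1$ variables with one semi-infinite constraint and coefficients close to those of $\mathrm{LSIP}(p)$ becomes $\mathrm{LSIP}(p')$, with $p'$ close to $p$, after an affine change of variables and a rescaling of the objective. Thus one trap makes (a) and (b) fail on an open set of such problems.

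## 3 Upper Bound on the Number of Constraints

We first show that each irredundant constraint either produces a trap or satisfies a certain inequality. We then count how many constraints can satisfy this inequality.

Translate the analytic center to the origin and scale the constraints so that $\sigma_k(0)=1$. Put

$$H_k=\nabla^2(-\log\sigma_k)(0),\qquad\theta(r)=\frac r{1+\sqrt r}\quad(r\ge0).$$

The function $\theta$ is increasing and subadditive.

**Lemma 3.1** *Suppose that there is no trap, and let $l$ be irredundant. Then there is a point $z$ with $H_l[z]\ge1$ and*

$$w_l\,\theta(H_l[z]-1)+\sum_{k\ne l}w_k\,\theta(H_k[z])<w_l .\tag{3}$$

*Proof* Join a Slater point to a point that violates only constraint $l$. The segment contains a point $z^0\in Y$ at which only $l$ is active. The set

$$G=\{y\mid V_l(y-z^0)=0,\ \ v_l(y)=0,\ \ v_k(y)<0\ (k\ne l)\}$$

is nonempty, bounded, convex and relatively open. Let $z$ minimize $\tilde F=-\sum_{k\neq l}w_k\log\sigma_k$ on $G$. For $y\in\operatorname{int}Y$, Taylor's formula gives

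$$\Gamma(y):=\nabla F(y)^T(y-z)=\sum_kw_k\left(\frac{\sigma_k(z)+\frac12V_k[y-z]}{\sigma_k(y)}-1\right).\tag{4}$$

We claim that $\Gamma\ge-w_l$ on $\operatorname{int}Y$. First let $y$ tend to a point $y'\in\partial Y$. If some $k\ne l$ is active at $y'$, or if only $l$ is active and $V_l(y'-z)\ne0$, then $\Gamma(y)\to\infty$ by (4). Otherwise $y'\in G$, and

$$\liminf\Gamma(y)\ge-w_l+\nabla\tilde F(y')^T(y'-z)\ge-w_l+\tilde F(y')-\tilde F(z)\ge-w_l .$$

So if the claim failed, $\Gamma$ would attain its minimum in $\operatorname{int}Y$. Since $\Gamma(y(c))=h(c)-z^Tc$, there would be a $\bar c$ with $\nabla h(\bar c)=z$. Only $l$ is active at $z$, so $\nabla^2h(\bar c)$ would be positive definite by Lemma 2.1. Then $\nabla h$ would map every small neighborhood of $\bar c$ onto a neighborhood of the boundary point $z$, and this would produce a trap. The claim follows.

Now restrict everything to the segment from $0$ to $z$. By concavity,

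$$\sigma_k(tz)=(1-tu_k)(1-tu_k')\quad\text{with}\quad u_k\ge0\ge u_k' .$$

Here $u_l=1$, $u_k<1$ for $k\ne l$, and $H_k[z]=u_k^2+u_k'^2$. Let $\sum'$ denote the sum over all the numbers $u_k,u_k'$ except $u_l$, each weighted by its $w_k$. From $\nabla F(0)=0$ we get $\sum'u=-w_l$. Moreover,

$$-w_l\le\Gamma(tz)=-w_l-(1-t){\sum}'\frac u{1-tu},\qquad0\le t<1 .$$

Dividing by $1-t$ and letting $t\nearrow1$ gives $\sum'u/(1-u)\le0$, that is,

$${\sum}'\frac{u^2}{1-u}\le w_l .\tag{5}$$

Put $r_k=H_k[z]$ for $k\ne l$, and $r_l=H_l[z]-1$. Each number $u$ that belongs to constraint $k$ and occurs in $\sum'$ satisfies $u^2/(1-u)\ge u^2/(1+\sqrt{r_k})$, with strict inequality if $u>0$. This proves (3) when some $u$ in $\sum'$ is positive.

If none is positive, then (5) is itself strict, because $u^2/(1-u)<-u$ for $u<0$ and $\sum'(-u)=w_l$. So (3) holds in this case too. □

**Lemma 3.2** *Let $H_1,\dots,H_N$ be positive semidefinite $m\times m$ matrices. Suppose that for each $l$ there is a vector $z_l$ with $H_l[z_l]\ge1$ and*

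$$\theta(H_l[z_l]-1)+\sum_{k\ne l}\theta(H_k[z_l])<\beta .$$

*If $\beta=2$, then $N<9m$. If $\beta=1$, then $N<3m$.*

*Proof* After factoring out the common kernel and changing the basis, we may assume that $\sum_kH_k$ is the identity $E$, in dimension at most $m$. Then $\sum_k\operatorname{tr}H_k\le m$.

Fix $l$, write $z=z_l$, and put $a_l=H_lz/H_l[z]$ and $\alpha=|a_l|^2$. Then $a_l^Tz=1$, and $a_la_l^T\preceq H_l$ by the Cauchy-Schwarz inequality. Hence

$$\operatorname{tr}H_l\ge\alpha\ge1/|z|^2 .$$

Subadditivity gives $\theta(|z|^2-1)<\beta$. For $\beta=2$ this implies $|z|^2<1+(1+\sqrt3)^2<9$. Every trace then exceeds $1/9$, and $N<9m$.

Now let $\beta=1$. Then $|z|^2<1+\big(\frac{1+\sqrt5}2\big)^2<\frac{15}4$, so $\alpha>\frac4{15}$. Call $l$ *small* if $\operatorname{tr}H_l\le\frac13$. We assign to each small index a partner whose trace makes up for the deficit.

*Step 1: finding a partner.* Let $l$ be small, so that $\alpha\le\frac13$. Put $B_l=H_l-a_la_l^T$ and $B_k=H_k$ for $k\ne l$. These matrices are positive semidefinite and sum to $E-a_la_l^T$. Define

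$$\rho_k=\sqrt{B_k[z]},\qquad\kappa_k=\frac{2\sqrt{B_k[a_l]}}{1-\alpha}.$$

We have $\sum_ka_l^TB_kz=1-\alpha$ and $\sum_kB_k[a_l]=\alpha(1-\alpha)$. Therefore

$$\sum_k\kappa_k\rho_k\ge2,\qquad\sum_k\kappa_k^2=\frac{4\alpha}{1-\alpha}\le2 .\tag{6}$$

For $\rho\ge0$ and $0\le\kappa\le1$,

$$\frac{\rho^2}{1+\rho}\ge\frac{3\kappa\rho-\kappa^2}4 .\tag{7}$$

Indeed, for $\rho\le\frac23$ the right-hand side is at most $\frac9{16}\rho^2$, and the left-hand side is at least $\frac35\rho^2$. For $\rho\ge\frac23$ the right-hand side is largest at $\kappa=1$, where (7) reduces to $(\rho-1)^2\ge0$.

If all $\kappa_k$ were at most one, (6) and (7) would give $\sum_k\theta(\rho_k^2)\ge1$, contrary to the hypothesis. So some $k$ satisfies $B_k[a_l]>(1-\alpha)^2/4\ge\frac19$, and consequently

$$\lambda_{\max}(B_k)>\frac{(1-\alpha)^2}{4\alpha}\ge1-2\alpha\ge\frac13 .$$

As $l$ is small, $k\ne l$. Thus $B_k=H_k$, and $k$ is not small. Choose one such $k$ as the partner of $l$.

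*Step 2: counting.* Let $k$ be the partner of $\nu\ge1$ small indices $l$. Let $\delta\in[0,\frac1{15})$ be the largest of their deficits $\frac13-|a_l|^2$. By Step 1, $\lambda_{\max}(H_k)>\frac13+2\delta$. We claim that

$$\operatorname{tr}H_k>\tfrac13+\nu\delta .\tag{8}$$

This is clear for $\nu\le2$. For $\nu\ge3$, use $\sum_la_la_l^T\preceq E-H_k$ to obtain

$$\frac\nu9<\sum_lH_k[a_l]\le\operatorname{tr}H_k-\operatorname{tr}H_k^2<\operatorname{tr}H_k-\frac19-\frac43\delta .$$

This implies (8), since $\frac{\nu-2}9\ge\frac1{15}\big(\nu-\frac43\big)$ for $\nu\ge3$.

By (8), the index $k$ and its $\nu$ small indices have total trace greater than $(\nu+1)/3$. These groups are disjoint, and every remaining index has trace greater than $\frac13$. Hence $m>N/3$. □

**Theorem 3.1** (Constraint Bound) *Under Assumption 2, suppose that there is no trap. This holds, in particular, if the description is safe. Then:*

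*(i) For each $w$, at most $3m-1$ irredundant constraints have multiplicity $w$.*

*(ii) If $s\ge m$, there are at most $9m\log_2(s/m)+10m$ irredundant constraints in total.*

*Proof* A safe description has no trap by Lemma 2.3.

For (i), keep in (3) only the irredundant constraints of multiplicity $w$, and apply Lemma 3.2 with $\beta=1$.

For (ii), keep only those with multiplicity in $[2^j,2^{j+1})$. Lemma 3.2 with $\beta=2$ shows that there are fewer than $9m$ of them. At most $1+\log_2(s/m)$ such intervals cover the multiplicities below $s/m$, and at most $m$ constraints have multiplicity at least $s/m$. □

**Corollary 3.1** *If at least $3m$ irredundant constraints are listed once each, then the conclusions of Lemma 2.3 hold for all $p$ in a nonempty open set.*

*Example 3.1* Let $Y$ be the regular hexagon with inradius one and an outer edge normal $(1,0)$. At $y=(5/6,0)$ one computes $\nabla F(y)\approx(6.463,0)$ and $p=\Pi(y)\approx(1.0033,0)\notin Y$, and the form (2) is positive definite. The smoothed versions of $\mathrm{LSIP}(p)$ therefore have strict local minimizers with $x\approx(6.463\,\tau^2,0)$. Yet the direction $(x,t)=((1,0),1)$ is a feasible descent direction at their limit.

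In Lemma 2.3 the lower-level objective vanishes at the limit. The next result shows that this is not essential.

**Corollary 3.2** *Let $Y$ be a simple polytope described by one linear inequality per facet. Let $G$ be a proper face of dimension $k\geq 1$ with at least $3k$ facets. Then there is a linear problem SIP for which strict local minimizers of $\mathrm P_\tau^\omega$ converge to a point that is not a Fritz John point, and at which the lower-level solution set is $G$.*

*Proof* Choose coordinates $y=(y',y'')\in\mathbb R^k\times\mathbb R^{m-k}$ in which the facets containing $G$ are given by $y_j''\ge0$. Let $\tilde F$ be the barrier of the other constraints. These describe $G$ within $\{y''=0\}$, and each facet of $G$ is listed once. By Theorem 3.1, this description has a trap $p=\nabla h_G(\bar\xi)$, where $h_G$ is its function $h$.

With $\mathbf 1=(1,\dots,1)^T$, consider

$$\min\ t-p^Tx\quad\text{s.t.}\quad x^Ty'-\mathbf 1^Ty''-t\le0\ \text{ for all }y\in Y .$$

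Put $\mu=\tau^2$, $x=\mu\xi$ and $y''=\mu\eta$. The barrier equations become

$$\nabla_{y'}\tilde F(y',\mu\eta)=\xi,\qquad\eta_j\big(1+\mu\,\partial_{y_j''}\tilde F(y',\mu\eta)\big)=1 .$$

They are regular at $\mu=0$, where $\eta=\mathbf 1$. After elimination of $t$, the objective divided by $\mu$ is therefore smooth in $(\xi,\mu)$ near $(\bar\xi,0)$. At $\mu=0$ it equals $h_G(\xi)-p^T\xi$ up to a constant.

The nondegenerate local minimizer $\bar\xi$ thus persists for small $\mu$, and the corresponding points $(x,t)$ tend to the origin. There the active index set is $G$, and the Fritz John condition would force $p\in G$. □

## 4 Safe Index Sets

Let all $v_l$ be affine. The definition of $\Pi$ is then equivalent to

$$\sum_lw_l\frac{\sigma_l(\Pi(y))}{\sigma_l(y)^2}\nabla v_l=0 .\tag{9}$$

Thus $\Pi(y)$ is the least squares solution of the equations $\sigma_l=0$ with weights $w_l/\sigma_l(y)^2$. By the Cauchy-Binet formula (see [10]), it is a convex combination of the solutions of the nonsingular $m\times m$ subsystems. The coefficient of a subsystem is proportional to its squared determinant times the product of its weights.

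It follows that $\Pi(\operatorname{int}Y)\subset Y$ for simplices, including intervals. This inclusion passes to Cartesian products, on which $\Pi$ acts blockwise.

**Lemma 4.1** *The regular pentagon, with each edge listed once, satisfies $\Pi(\operatorname{int}Y)\subset Y$.*

*Proof* Let $\sigma_k=1-y_1\cos\frac{2\pi k}5-y_2\sin\frac{2\pi k}5$ for $k=0,\dots,4$, and let $\phi=\frac{1+\sqrt5}2$. By symmetry it suffices to show $\sigma_0(\Pi(y))\ge0$.

Pairs of lines that include line $0$ contribute nothing to this value. The other pairs have the following data.

| Pair of lines | $12,\ 34$ | $23$ | $13,\ 24$ | $14$ |
|---|---|---|---|---|
| Squared determinant divided by $\sin^2\frac\pi5$ | $\phi^2$ | $\phi^2$ | $1$ | $1$ |
| $\sigma_0/\sqrt5$ at the intersection | $1/\phi$ | $1$ | $\phi$ | $-1$ |

Hence $\sigma_0(\Pi(y))$ is a positive multiple of

$$D=\phi(\sigma_1^2+\sigma_4^2)(\sigma_2^2+\sigma_3^2)+\phi^2\sigma_1^2\sigma_4^2-\sigma_2^2\sigma_3^2 .$$

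Write $\sigma_{1,4}=\alpha\mp u$ and $\sigma_{2,3}=\beta\mp u/\phi$, where $\alpha=1-y_1/(2\phi)$, $\beta=1+\phi y_1/2$ and $u=y_2\sin\frac{2\pi}5$.

If $y_1\le0$, then $|u|/\phi<\beta\le\alpha$, and $D\ge4\phi\alpha^2\beta^2-\beta^4>0$.

If $0\le y_1<1$, then $\alpha\le\beta<\phi^2\alpha$. Using $\phi^4-\phi^{-2}=4\phi$, we expand

$$D=(\phi^4\alpha^2-\beta^2)\Big(\beta^2+\frac{\alpha^2}{\phi^2}\Big)+\Big(\big(4\phi+\tfrac2{\phi^2}\big)\beta^2-\big(2\phi^2-\tfrac4\phi\big)\alpha^2\Big)u^2+\Big(\frac4\phi+\phi^2-\frac1{\phi^4}\Big)u^4 .$$

All three terms are nonnegative. □

**Theorem 4.1** (Facet Threshold) *Let $N(m)$ be the largest number of facets of an $m$-dimensional polytope whose description by one linear inequality per facet is safe. Then*

$$\lfloor5m/2\rfloor\le N(m)\le3m-1 .$$

*In particular, $N(2)=5$. With this description, a regular polygon is safe if and only if it has at most five edges.*

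*Proof* The upper bound is Theorem 3.1(i). For the lower bound, take a product of $\lfloor m/2\rfloor$ regular pentagons, with an additional interval if $m$ is odd, and apply Lemmas 4.1 and 2.2. The triangle is a simplex, and the square is a product of intervals. □

## 5 Repeated Constraints

Theorem 3.1(ii) leaves room for many facets if the multiplicities grow geometrically. We now show that this room can be used.

Fix $T=1000$, $R=T^5$, $Q=T^6$ and $\Lambda=T^7$. For $N\ge3$, define linear forms in $(W,X,Z)\in\mathbb R^3$ and multiplicities by

$$\sigma_0=X,\quad w_0=1,\qquad\sigma_k=W-R^{-k}X+Q^{-k}Z,\quad w_k=\Lambda^k\quad(1\le k\le N).$$

Put

$$K=\{\sigma_0,\dots,\sigma_N\ge0\},\qquad e=\sum_{k=1}^Nw_k\sigma_k,\qquad Y_N=K\cap\{e=1\}.$$

The forms $\sigma_1,\dots,\sigma_N$ span the dual space, so $e>0$ on $K\setminus\{0\}$. Since $K$ contains $(1,1,0)$ in its interior, $Y_N$ is a bounded polygon with a Slater point.

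The point $(1,4R^l,2Q^l)$ violates only constraint $l\geq1$, and $(1,-1,0)$ violates only constraint $0$. Thus $Y_N$ has $N+1$ edges. Its description consists of at most $2\Lambda^N$ inequalities.

**Lemma 5.1** *This description satisfies $\Pi(\operatorname{int}Y_N)\subset Y_N$.*

*Proof* The map $\Pi$ is continuous and fixes the analytic center. It therefore suffices to exclude $z=\Pi(y)\in\partial Y_N$.

Suppose that this occurs, and put $\zeta_k=\sigma_k(z)\ge0$. By (9), the linear form $\sum_kw_k\zeta_k\sigma_k(\cdot)/\sigma_k(y)^2$ is a multiple of $e$. Evaluation at $y$ shows that the multiple is positive. After rescaling $y$ within $\operatorname{int}K$, we have

$$\sum_{k=0}^Nw_k\frac{\zeta_k}{\sigma_k(y)^2}\,\sigma_k=\sum_{k=1}^Nw_k\sigma_k .\tag{10}$$

This relation is invariant under $(y,z)\mapsto(\lambda y,\lambda^2z)$ for $\lambda>0$, so we may also rescale $z$.

*Case 1: $\zeta_0=0$.* Put $t_k=Q^{-k}$, so that $R^{-k}=t_k^{5/6}$. For $k\ge1$, the numbers $\zeta_k$ are affine in $t_k$. The numbers $\sigma_k(y)$ are positive, and they are strictly convex in $t_k$ because $y$ has $X>0$. Hence $\Delta_k=\sigma_k(y)^2-\zeta_k$ is strictly convex in $t_k$.

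Consequently, the indices with $\Delta_k\le0$ are consecutive, and at most two $\Delta_k$ vanish. There is a $\xi\in\mathbb R^3$ such that $\sigma_k(\xi)<0$ for these indices and $\sigma_k(\xi)>0$ for all other $k\geq1$. To find it, subtract $t^{5/6}$ from a suitable secant, or take $\xi=(1,0,0)$ if there are no such indices. As $N\ge3$,

$$\sum_{k=1}^Nw_k\frac{\Delta_k}{\sigma_k(y)^2}\,\sigma_k(\xi)>0,$$

which contradicts (10).

In the remaining cases, $\zeta_l=0$ for some $l\ge1$. Consider

$$\Phi=\frac{\zeta_0}{\sigma_0}+\sum_{k=1}^Nw_k\Big(\sigma_k-2\sqrt{\zeta_k}+\frac{\zeta_k}{\sigma_k}\Big),$$

where fractions with zero numerator are omitted. This function is convex on the domain where $\sigma_k>0$ for all $k$ with $\zeta_k>0$. By (10), $y$ minimizes it. Each bracket equals $(\sigma_k-\sqrt{\zeta_k})^2/\sigma_k$ when $\sigma_k>0$, so $\Phi(y)\ge0$. We shall find a point of the domain, outside $K$, at which $\Phi$ is negative.

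Divide $\Phi$ by $\Lambda^l$, rescale $X$ and $Z$ by $R^l$ and $Q^l$, and reindex the constraints $k\geq1$ by $j=k-l$. They become

$$\hat\sigma_j=W-R^{-j}X+Q^{-j}Z$$

with weights $\Lambda^j$ and values $\hat\zeta_j$ at $z$, where $\hat\zeta_0=0$. In these coordinates the first term of $\Phi$ is $\Lambda^{-l}X(z)/X$.

*Case 2: $l=N$.* Only indices $j\le0$ occur. At $\lambda(0,2,1)$ we have $\hat\sigma_0=-\lambda$ and $0<\hat\sigma_{-i}\le\lambda Q^i$ for $i\ge1$. Hence

$$\Phi\le\lambda(-1+2/T)+O(1/\lambda),$$

which is negative for large $\lambda$.

*Case 3: $l<N$.* The relations $\hat\zeta_0=0$, $\hat\zeta_1\ge0$ and $X(z)\geq0$, together with $z\ne0$, imply $W(z)>0$. We may thus assume $z=(1,x,x-1)$ with $x\ge0$. For $i,j\ge1$ we then have

$$0\le1-\hat\zeta_j\le(x+1)R^{-j},\qquad1-\hat\zeta_1\ge\frac x{2R},\qquad\hat\zeta_{-i}\le Q^ix .$$

Put $\varepsilon=\frac1R-\frac1{2Q}\in[\frac1{2R},\frac1R]$ and

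$$X=\max\Big\{4,\ \frac{1-\sqrt{\hat\zeta_1}}{\varepsilon}\Big\}.$$

Then $x/4\le X\le2R$. We estimate the terms of $\Phi$ at the point $(1,X,X/2)$.

- The term $j=0$ equals $1-X/2\le-X/4$.

- For $j=1$ we have $\hat\sigma_1=1-\varepsilon X$. If $X>4$, then $\hat\sigma_1=\sqrt{\hat\zeta_1}$, and the term vanishes. If $X=4$, then $|\hat\sigma_1-\sqrt{\hat\zeta_1}|\le4/R$ and $\hat\sigma_1\ge\frac12$, so the term is at most $32\Lambda/R^2=32/T^3$.

- For $j\ge2$ we have $\hat\sigma_j\ge\frac12$, and both $1-\hat\sigma_j$ and $1-\sqrt{\hat\zeta_j}$ lie in $[0,5XR^{-j}]$. These terms sum to at most
$$50X^2\sum_{j\ge2}(\Lambda/R^2)^j\le100X^2\Lambda^2/R^4\le200X/T .$$

- For $j=-i<0$ we have $Q^iX/4\le\hat\sigma_{-i}\le Q^iX$, and hence $\hat\zeta_{-i}/\hat\sigma_{-i}\le16$. These terms sum to at most
$$\sum_{i\ge1}\Lambda^{-i}(Q^iX+16)\le2X/T+32/\Lambda .$$

- The first term of $\Phi$ is at most $4/\Lambda$.

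The point lies in the domain of $\Phi$, and altogether

$$\Phi\le\Big(-\frac14+\frac{202}T\Big)X+\frac{32}{T^3}+\frac{36}\Lambda<0 .$$

This contradiction completes the proof. □

**Theorem 5.1** (Price of Repetition) *Let $m\ge2$ and $s\ge2m$. Let $N(m,s)$ be the largest number of facets of an $m$-dimensional polytope that has a safe description by at most $s$ linear inequalities, where repeated and redundant ones are allowed. Then*

$$\frac1{213}\,m\log_2\frac sm\ \le\ N(m,s)\ \le\ 19\,m\log_2\frac sm .$$

*Proof* The upper bound follows from Theorem 3.1(ii), since $\log_2(s/m)\ge1$.

For the lower bound, put $N=\lfloor\log_\Lambda(s/(2m))\rfloor$ and note that $\log_2\Lambda<70$. If $N\le2$, then $\log_2(s/m)<211$, and the cube with its $2m$ facets suffices.

If $N\ge3$, take the product of $\lfloor m/2\rfloor$ copies of $Y_N$, with an additional interval if $m$ is odd. It is safe by Lemmas 5.1 and 2.2, and it uses at most $m\Lambda^N+2\le s$ inequalities. It has at least $m(N+1)/3$ facets, while $\log_2(s/m)<71(N+1)$. □

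## 6 Concluding Remarks and Open Questions

Our negative results concern local minimizers, which are what a standard nonlinear solver can be expected to deliver. They do not affect the feasibility of the iterates in [2], or the convergence results for global minimizers. Theorem 3.1 also gives no lower bound on the size of the set of traps, and in Example 3.1 the trap lies close to $Y$.

The failure comes from evaluating $g_i$ at the barrier maximizer, since the gradient of the resulting function is governed by $\Pi(y)$, which can leave $Y$. Entropy smoothing of the lower-level value function [11] and lifting by Wolfe duality [12] do not use this composition, and our bounds do not apply to them.

The first open question is the exact value of $N(m)$ for $m\ge3$. Theorem 4.1 gives $N(3)\in\{7,8\}$, and we do not know whether products of regular pentagons are extremal in every even dimension.

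A second question is which polytopes become safe for *some* choice of multiplicities. By Lemma 5.1, there are such polygons with arbitrarily many edges. By Theorem 3.1(ii), the description must then be exponentially long in the number of edges.

Finally, the obstruction remains valid for any class of problems that contains the linear ones, but our safety results use Assumption 1. It is open which index sets remain safe when the $g_i$ are merely concave in $y$.
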